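# Model-Free Co-safe LTL Planning Must Pay for the Automaton, Even with a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for co-safe linear temporal logic (sc-LTL) know the task automaton, so they can apply each sampled transition to all automaton states at once. We prove that neither this device nor any other removes the automaton from their sample complexity. We consider tasks that can be satisfied almost surely, with $n$ environment states, action set $A$, $H+2$ automaton states, and every one-step risk either zero or at least $p$. The plug-in model-based method finds an optimal policy from $\widetilde O(n|A|/p)$ samples. If $H^4\le pn$, a learner whose memory lies between the size of a Q-table and $n/(pH^4)$ bits needs $\widetilde\Theta(n|A|H/p)$ samples. The lower bound is unconditional, allows fully adaptive simulator access, and applies even when the learner only has to reach satisfaction probability $1/2$. In particular, every memory bound $n^{2-\delta}$ costs a polynomial factor in samples.

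**Index Terms.** Markov decision processes, Temporal logic, Reinforcement learning, Memory–sample tradeoffs.

## I. Introduction

An sc-LTL objective [1] on a Markov decision process (MDP) becomes a reachability objective on the product of the MDP with a deterministic finite automaton (DFA) [2]. Xuan and Wang [3] showed that this problem can be solved exactly from a simulator without building a model. Chang and Bansal [4] gave a Q-learning method for MDPs without nonterminal end components. Both works are motivated by memory, which is also how the theory defines the term: a learner is model-free if it uses asymptotically less space than the transition matrix [5], [6]. Their guarantees are asymptotic and leave open how many samples the saving costs.

The question has a special form for temporal logic, because the automaton is known and only the environment is not. Suppose the task can be satisfied almost surely and nonzero transition probabilities have a known lower bound, as in [7], [8]. A model-based learner then recovers the transition graph once, at a cost that does not depend on the formula. Model-free methods pursue the same economy through counterfactual updates, which replay each transition at every automaton state [9]–[11]. There is some reason to expect success. For discounted and weakly communicating average-reward problems with a simulator, nearly linear memory already attains the minimax rates [12], [13].

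Existing lower bounds do not settle the matter. The separation in [14] concerns rich observations and restricts how the learner sees states, and [15] compares particular algorithms for linear-quadratic control. The memory–sample bounds in [16]–[19] concern learners that cannot choose their samples. A simulator lets the learner return to any row of the transition matrix at will, so the environment can act as an external copy of the model.

This work shows that a learner with small memory must pay for the automaton even with a simulator. For a simple family of sc-LTL formulas, backward induction with fresh samples at every automaton state is optimal up to logarithmic factors, while the model-based cost grows only logarithmically with the automaton (Theorem 1). The construction hides a chain of safe actions. Each can be recognized only with a key, whose location is determined by the preceding safe actions. A learner that stores its samples can reread them when a key becomes known. A learner with small memory has to sample again.

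Several ingredients come from other areas. The chain is inspired by hidden pointer chasing [20], and the large table of keys by the bounded-storage model [21]. Encoding monotone circuits in MDPs goes back to [22]. The new step is Lemma 3, which shows that an adaptive learner retains almost nothing about a link of the chain before it can locate the key.

## II. Preliminaries

This section defines the tasks and the learners. We write $[k]=\{1,\dots,k\}$ and take $\log$ in base 2. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(n|A|H)$. Divergence, entropy and mutual information are measured in nats, so a variable described by $k$ bits has entropy at most $k$.

**Definition 1.** A *retry task* consists of a finite MDP with states $S$, actions $A$ and kernel $T$, an initial state $o$, a set of marked states not containing $o$, and integers $1\le \bar h<H$. We require $T(o\mid s,a)=1/2$ for all $s,a$. Each visit to $o$ starts an *attempt*, and the *age* is the number of steps since the last such visit. A path fails if it is at a marked state at age $\bar h$. It succeeds if it reaches age $H$ before failing.

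Let $r_0(\psi)=\psi$ and $r_{k+1}(\psi)=\bigcirc(\neg o\wedge r_k(\psi))$. Success is expressed by
$$
\varphi=\neg\big(o\wedge r_{\bar h}(\mathrm{mark})\big)\ \mathsf U\ \big(o\wedge r_H(\mathrm{true})\wedge\neg r_{\bar h}(\mathrm{mark})\big).
$$
After negations are pushed inward, this is an sc-LTL formula of length $O(H)$. On paths that start at $o$, its DFA tracks the age and has $H+2$ states. A *policy* $\pi$ is a stationary, possibly randomized, policy on the product. Its satisfaction probability from $o$ is $V^\pi$.

Define sets $B_h$ backward, starting with the marked set $B_{\bar h}$. For $0\le h<\bar h$, action $a$ is *safe* at $(s,h)$ if $T(B_{h+1}\mid s,a)=0$. For $1\le h<\bar h$, the set $B_h$ consists of the states $s\ne o$ with no safe action at $(s,h)$. We call the states of $B_h$ *bad at age $h$*.

**Definition 2.** For $p\le 1/2$, the class $\mathcal C(n,A,H,p)$ consists of the retry tasks with $n$ states that have a safe action at $(o,0)$ and have *margin* $p$:
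$$
T(B_h\mid s,a)\in\{0\}\cup[p,1]\qquad\text{for all } s,\ a,\ 1\le h\le\bar h .
$$

In this class, a policy that takes a safe action whenever one exists never fails. Each of its attempts succeeds with probability $2^{-H}$, so $V^\pi=1$. Conversely, suppose $\pi$ takes an unsafe action at $(o,0)$ with probability at least $1/2$. Then each attempt fails with probability at least $p^{\bar h}/2$ and succeeds with probability at most $2^{-H}$. Hence
$$
V^\pi\le 2^{1-H}p^{-\bar h}. \tag{1}
$$

**Definition 3.** An *$M$-bit learner* knows everything about the task except $T$. At each of $N$ steps it chooses a pair $(s,a)$, receives an independent sample from $T(\cdot\mid s,a)$, and updates a memory of $M\ge1$ bits. It then outputs a policy. Its choices, updates and output may depend arbitrarily on its memory, the step number and a read-only random string. It *solves* a class if, on every task in the class, it outputs $\pi$ with $V^\pi\ge1/2$ with probability at least $2/3$.

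Computation is unrestricted. A call to the product simulator is one such step, and a sample may be used at all automaton states. The definition therefore covers finite-precision implementations of [3], [4] and of tabular counterfactual updates, with $M=\widetilde O(n|A|H)$.

## III. Motivation

This section explains informally why sharing samples across automaton states can fail. Whether an action is safe at age $h$ depends on $B_{h+1}$. A sample that arrives before this set is known cannot yet be interpreted.

**Example 1.** Suppose that all actions but one have uniform successor distributions, and that the exceptional action avoids a set $X$ of density $p$. If $X$ is known, then $\widetilde O(1/p)$ samples and one bit per action identify the exception. Now suppose that this action determines a second set $X'$, avoided by a second exceptional action, and so on. One stored batch of samples resolves the whole chain. The one-bit method needs a new batch for every link.

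A simulator offers two shortcuts. If $X$ is very small, the learner can read the whole support of an action at about the same cost and notice the gap. If $X$ belongs to a short known list, it can test each action against the entire list while the samples are at hand. To exclude both, we spread the risk over many successors and draw $X$ from a table that is part of the unknown environment and too large to remember.

## IV. Methodology

This section describes two learners, an abstract search problem, and the embedding of that problem in a retry task. All guarantees are proved in Sec. V.

### A. Learning With and Without a Model

Let $N_1=\lceil p^{-1}\ln(3n|A|H)\rceil$. The *plug-in learner* stores $N_1$ samples of every pair. It returns any policy that is optimal at every state of the empirical product MDP. Algorithm 1 stores no transitions.

> **Algorithm 1: Backward induction with fresh samples**
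> 1. Let $\widehat B$ be the marked set.
> 2. For $h=\bar h-1,\dots,0$:
>    - Sample every pair $N_1$ times, and flag it if some successor lies in $\widehat B$.
>    - Let $\pi(s,h)$ be an unflagged action of $s$, if there is one.
>    - Replace $\widehat B$ by the set of $s\ne o$ whose actions are all flagged, and clear the flags.
> 3. Return $\pi$, completed arbitrarily.

### B. The Keyed Search Problem

Let $D,\rho\ge2$ be powers of two, let $L\ge2$, and let $Y=[D]\times[\rho]$. An *index* $y=(j,u)\in Y$ lies in *block* $j$. There are two banks of $R\ge|Y|$ *rows* each. Every row has a known label in $[D]$, and each label occurs $R/D$ times in each bank.

An instance has two independent parts. The *key table* $K\in\{0,1\}^{[D]\times Y}$ is uniform. The *chain* $t_1,\dots,t_L$ consists of independent pairs, each containing one uniform row from each bank, chosen independently. Stage $i$ has an *address* $(w_i,j_i)$. We set $(w_1,j_1)=(1,1)$ and let $(w_{i+1},j_{i+1})$ be the labels of the two rows of $t_i$.

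There are two kinds of queries.

- A *key query* $y\in Y$ returns $(w,K(w,y))$ for a fresh uniform $w\in[D]$.
- A *row query* $t$ returns $(y,b)$ for a fresh uniform $y=(j,u)\in Y$. If $t\in t_i$ and $j=j_i$ for some $i$, then $b=K(w_i,y)$ for the least such $i$. Otherwise $b$ is a fresh fair coin.

Identify $[D]$ with the binary strings of length $\ell=\log D$. The goal is to output the first bit of $w_{L+1}$.

### C. Embedding the Search in a Retry Task

Let $|A|\ge2$, $D\ge4$ and $R=|Y||A|$. Every action returns to $o$ with probability $1/2$, and we describe where it goes otherwise. A state is bad at age $h$ exactly when each of its actions can lead to a state that is bad at age $h+1$. Thus a state whose first action leads to $x$ and whose other actions lead to $x'$ acts as an AND gate on badness. Taking $x=x'$ gives a wire. An *idle* state is unmarked and leads to itself, so it is never bad.

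The MDP is the following cycle of layers.

1. **Register.** There is one state for each of the $2\ell$ address bits and each of its two values. The register *holds* $(w,j)$ if its bad states are exactly those that agree with $(w,j)$.
2. **Decoders.** For all $w',j'\in[D]$, complete binary AND trees of depth $\lceil\log\ell\rceil$ read the register, with inputs repeated as needed. Their roots $e_{w'}$ and $g_{j'}$ compute $[w=w']$ and $[j=j']$. Each $g_{j'}$ feeds one wire. There are also idle states $\bar e_{w'}$.
3. **Key states** $(y,b)\in Y\times\{0,1\}$. Every action draws a uniform $w'$. It leads to $e_{w'}$ if $K(w',y)\ne b$, and to $\bar e_{w'}$ otherwise.
4. **Test states** $(y,b)\in Y\times\{0,1\}$. For $y=(j',u)$, this is the AND of the key state $(y,b)$ and the wire from $g_{j'}$.
5. **Data states.** There are two banks of $|Y|$ states, with each label in $[D]$ used $\rho$ times per bank. Their state–action pairs are the rows and inherit these labels. Row $t$ leads to a test state $(y,b)$ distributed as the answer to the row query $t$.
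6. **Encoders.** The register state for "bit $k$ of $w$ equals $b$" is the root of a complete binary AND tree. Its inputs are the $|Y|/2$ data states of the first bank whose label has bit $k$ different from $b$. The bits of $j$ use the second bank in the same way.

The cycle has length $d=\lceil\log\ell\rceil+\log|Y|+2$. The construction uses at most $(6\ell+9)|Y|$ states, and we add idle states to reach $n$.

Mark the register states that agree with $(w_1,j_1)$, and set $\bar h=Ld+1$. At $o$, the first action leads to the register state for "the first bit of $w$ equals 1". The other actions lead to the opposite state.

## V. Sample Complexity Analysis

This section first bounds the cost of keyed search and then transfers the bound to sc-LTL planning. For an $M$-bit learner, put
$$
\eta=\frac{10^{-3}}{L^2},\qquad m=\lfloor\eta|Y|D\rfloor,\qquad \widehat M=M+(2R+|Y|)\log(m+1).
$$
We work under two conditions:

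- **(C1)** $\rho\ge\eta^{-2}$;
- **(C2)** $\widehat M\le\eta m$.

**Remark 1.** The conditions exclude the two shortcuts of Sec. III. They imply $L\le D\le |Y|\le R\le m$, $R\ge LD$, and $m\ge3000|Y|\log(m+1)$. In particular,
$$
\gamma:=|Y|e^{-m/(3|Y|)}\le m^{-999}.
$$
The integer $W:=\lfloor RD/(100m)\rfloor$ satisfies $RD/(200m)\le W\le m$.

### A. Lower Bound for Keyed Search

Let $\Delta(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. For a law $\nu$ on bit strings, let $\mathrm{KL}(\nu)$ be its divergence from the uniform law $\mathcal U$, and let $\nu_G$ be its marginal on the coordinates $G$. Recall that $2\Delta(\nu,\mathcal U)\le\mathrm{KL}(\nu)$.

The first two lemmas are standard tools, proved here for completeness. Lemma 1 is a Hellinger chain rule in the spirit of [23], and Lemma 2(a) is a form of Shearer's inequality [24].

**Lemma 1.** Let $P,Q$ be laws of a finite sequence of finite-valued variables. Let $\Delta_r$ be the squared Hellinger distance between their conditional laws for the $r$-th variable given the past. If $\mathbb E_P\sum_r\Delta_r\le\alpha$, then $\mathrm{TV}(P,Q)\le4\sqrt\alpha$.

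*Proof.* Work under $P$. Let $Z_r$ be the square root of the likelihood ratio $Q/P$ of the first $r$ variables. Then $\mathbb E[Z_r\mid\text{past}]=Z_{r-1}(1-\Delta_r)$, and $Z_r^2$ is a supermartingale.

Let $Z$ be the first value of $Z_r$ that exceeds 2, or the final value $Z_{\rm end}$ if there is none. Then $1-\mathbb EZ\le2\alpha$ and $\mathbb EZ^2\le1$, so $\mathbb E(1-Z)^2\le4\alpha$. In both cases $(1-Z_{\rm end}^2)_+\le2|1-Z|$. The left side has expectation $\mathrm{TV}(P,Q)$, and Cauchy–Schwarz completes the proof. ∎

**Lemma 2.** (a) If a random set $G$ contains each coordinate with probability at most $q$, then $\mathbb E\,\mathrm{KL}(\nu_G)\le q\,\mathrm{KL}(\nu)$ for every fixed $\nu$.

(b) For laws $\mu,\nu$ on $\{0,1\}^k$,
$$
\mathbb E_{x\sim\mu}\Big[1-\sqrt{2^k\nu(x)}\Big]\le\mathrm{KL}(\mu)+\tfrac32\mathrm{KL}(\nu).
$$

*Proof.* (a) Let $a_e\ge0$ be $\ln2$ minus the entropy of coordinate $e$ given all earlier coordinates. The chain rule gives $\mathrm{KL}(\nu)=\sum_ea_e$. Conditioning reduces entropy, so $\mathrm{KL}(\nu_G)\le\sum_{e\in G}a_e$. Take expectations.

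(b) Let $\phi(x)=1-\sqrt{2^k\nu(x)}$. Since $\phi\le1$, we have $e^\phi\le1+\phi+\phi^2$. Moreover, $\mathbb E_{\mathcal U}\phi=\Delta(\nu,\mathcal U)$ and $\mathbb E_{\mathcal U}\phi^2=2\Delta(\nu,\mathcal U)$. The Gibbs variational inequality gives
$$
\mathbb E_\mu\phi\le\mathrm{KL}(\mu)+\ln\mathbb E_{\mathcal U}e^\phi\le\mathrm{KL}(\mu)+3\Delta(\nu,\mathcal U).\qquad∎
$$

Now fix an $M$-bit learner that makes $N$ queries in the search problem. By averaging, we may fix its random string. After step $N$, let it make dummy key queries that leave its memory unchanged. Divide time into *windows* of $m$ queries.

*Records.* We draw the randomness of each window in advance. Each key query $y$ gets a tape of $m$ uniform values of $w$. Each row gets a tape of $m$ *cells*, each holding a uniform index and a fair coin. Successive identical queries use successive entries of their tape. Let $\Theta$ denote all this randomness except the coins.

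A cell of row $t$ with index $y$ in block $j$ is *governed* by stage $i$ if $i$ is the least stage with $t\in t_i$ and $j=j_i$. To run a window *at level $f$*, replace the coin of every cell governed by a stage $i\le f$ with $K(w_i,y)$. Level $L$ is the true problem.

The *record* of a window is $\Gamma=(\Theta,c,v')$, where $c$ counts how often each query was made and $v'$ is the final memory. The pair $(c,v')$ takes at most $2^{\widehat M}$ values. Let $P_f$ be the law of $\Gamma$ at level $f$, given the instance, the window number and the starting memory $v$.

The record determines which cells were used and which key entries were returned by key queries. Two inputs that agree on these produce the same run. We therefore have the following property.

> **Locality.** $P_f(\Gamma)$ equals $\Pr(\Theta)$ times the probability, at level $f$, that the bits in the used cells form a string in a certain set. That set is determined by the window number, $v$, $\Gamma$ and the key entries returned by key queries.

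Say that $\Gamma$ *hits* stage $i$ if some used cell in a row of $t_i$ has its index in block $j_i$. By locality, for $f<g$,
$$
P_f(\Gamma)=P_g(\Gamma)\quad\text{if $\Gamma$ hits none of the stages }f+1,\dots,g. \tag{2}
$$

*Phases.* Group the windows into phases $1,\dots,L-1$. Phase $f$ ends after its first window that hits stage $f$, or after $W$ windows, whichever comes first. The *true process* runs every window at level $L$. The *delayed process* runs phase $f$ at level $f$. Both stop at the end of phase $L-1$.

The *shadow run* of phase $f$ starts where that phase starts in the delayed process. It runs $W$ windows at level $f-1$ on the same tapes. It coincides with the delayed process until stage $f$ is first hit. Neither the earlier phases nor the shadow run use $t_f,\dots,t_L$, so
$$
t_{\ge f}\ \text{ is independent of }\ (K,\ t_{<f},\ \text{the shadow run}). \tag{3}
$$
The block $j_f$ is determined by $t_{<f}$, and a window uses at most $m/D$ cells in that block in expectation. By (3),
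$$
\Pr(\text{a given shadow window hits stage }f)\le \frac{m}{RD}. \tag{4}
$$

The next lemma shows that the later stages have almost no effect on the record, even conditionally on the entire instance.

**Lemma 3.** Assume (C1)–(C2) and let $\theta=Lm/(RD)$. Fix $f<L$ and $k\le W$. Let the window number and the starting memory $v$ be those of the $k$-th window in the shadow run of phase $f$. Then
$$
\mathbb E\,\Delta(P_f,P_L)\le 11\,\theta\eta+2\gamma .
$$

*Proof.* Put $\phi=1-\sqrt{P_L(\Gamma)/P_f(\Gamma)}\le1$. We must bound $\mathbb E\phi$ for $\Gamma\sim P_f$.

Call $\Gamma$ *regular* if every index occurs in at most $2m/|Y|$ used cells. Every block then occurs in at most $2m/D$ used cells. Each row query returns a fresh uniform index, whatever the level and the choice of rows. By the Chernoff bound, $\Gamma$ is irregular with probability at most $\gamma$.

We treat in turn records that hit stage $f$, records with a repeated index in the later stages, and the remaining records.

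*Step 1: records that hit stage $f$.* By (2) and (4), these have probability at most $m/(RD)\le\eta$. By (2), $\phi=0$ unless some stage $i>f$ is also hit. For $\Gamma\sim P_f$, the pair $t_i$ is independent of $(\Gamma,t_{<i})$, and $t_{<i}$ determines $j_i$. Given a regular record and $t_{<i}$, stage $i$ is thus hit with probability at most $2m/(RD)$. These records contribute at most $2\theta\eta+\gamma$.

On all other records, $P_f=P_{f-1}$. From now on we therefore let $\Gamma$ be the shadow record, so that (3) applies. Irregular records contribute at most $\gamma$.

*Step 2: repeated indices.* Let $G$ be the set of used cells governed by stages $i>f$. For each such $i$, the address $(w_i,j_i)$ is uniform and independent of $t_i$. Hence, given the shadow run, every row $t$ and block $j$ satisfy
$$
\Pr(t\in t_i\text{ and }j=j_i\text{ for some }i>f)\le \frac{L}{RD}. \tag{5}
$$
A *collision* is a pair of cells of $G$ with the same index.

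First consider collisions within one row. Group the used cells by row and block. At most $m/\sqrt\rho$ groups have more than $\sqrt\rho$ cells. A new cell that joins a group of at most $\sqrt\rho$ cells repeats an index with conditional probability at most $1/\sqrt\rho$. So the expected number of groups with a repeated index is at most $2m/\sqrt\rho$. By (5) and (C1), such a collision has probability at most $2\theta\eta$.

Next consider different rows $t\ne t'$. A regular record has at most $m^2/|Y|$ pairs of used cells with equal indices. Fix such a pair, in block $j$. If both cells lie in $G$, then $t\in t_i$, $t'\in t_{i'}$ and $j_{\min(i,i')}=j$ for some $i,i'>f$. For fixed $i,i'$, these three events are independent or incompatible. Thus the probability that the record is regular and has such a collision is at most
$$
\frac{m^2}{|Y|}\cdot\frac{L^2}{R^2D}=\theta\,\frac{Lm}{|Y|R}\le\theta\eta,
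$$
where we used $R\ge LD$.

*Step 3: the remaining records.* Let $\Xi$ consist of the window number, $v$, $t_{<f}$, and the entries $K(w_i,(j_i,u))$ for $i<f$ and $u\in[\rho]$. By Remark 1 and (C2), its entropy is at most
$$
\log(LW)+M+2L\log R+L\rho\le2\widehat M\le m .
$$
Let $\Omega$ consist of $\Xi$, $\Gamma$ and the key entries returned by key queries in this window. It is a function of $\Xi$, the tapes and at most $m$ further bits. The tapes are independent of $(K,\Xi)$. Writing $\mu$ for the law of $K$ given $\Omega$, we obtain
$$
\mathbb E\,\mathrm{KL}(\mu)=I(K;\Omega)\le2m. \tag{6}
$$

Let $F\supseteq G$ be the set of used cells not governed by a stage below $f$. The bits in the other used cells are determined by $\Omega$. By locality, $\Omega$ determines the set $\mathcal X\subseteq\{0,1\}^F$ of bit strings that produce $\Gamma$, and
$$
P_{f-1}(\Gamma)=\Pr(\Theta)\,2^{-|F|}|\mathcal X|.
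$$
Let $\nu$ be uniform on $\mathcal X$. Then $\mathrm{KL}(\nu)=-\ln P_{f-1}(c,v'\mid\Theta)$. Its expectation is a conditional entropy of $(c,v')$, so
$$
\mathbb E\,\mathrm{KL}(\nu)\le\widehat M. \tag{7}
$$

Let $E$ be the set of key entries that level $L$ writes into the cells of $G$. The sets $G$ and $E$ are determined by $(\Omega,t_{\ge f})$. So is the event that $\Gamma$ is regular, has no collision and does not hit stage $f$. On this event, the cells of $G$ correspond bijectively to the entries of $E$, and locality gives
$$
\frac{P_L(\Gamma)}{P_f(\Gamma)}=2^{|G|}\,\nu_G(K_E).
$$
By (3), the law of $K_E$ given $(\Omega,t_{\ge f})$ is $\mu_E$. On this event, Lemma 2(b) therefore yields
$$
\mathbb E[\phi\mid\Omega,t_{\ge f}]\le\mathrm{KL}(\mu_E)+\tfrac32\mathrm{KL}(\nu_G). \tag{8}
$$

The right side is nonnegative, so for each $\Omega$ with a regular record we may average it over all $t_{\ge f}$. By (5), each cell lies in $G$ with probability at most $L/(RD)$.

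An entry $(w,y)$ with $y=(j,u)$ lies in $E$ only if, for some $i>f$, we have $(w_i,j_i)=(w,j)$ and $t_i$ contains a row that returned $y$. At most $2m/|Y|$ rows returned $y$, so this has probability at most $2Lm/(|Y|RD^2)$. By Lemma 2(a), (6) and (7), the contribution of (8) is at most
$$
\frac{2Lm}{|Y|RD^2}\cdot2m+\frac32\cdot\frac{L\widehat M}{RD}\le4\theta\eta+\frac32\theta\eta .
$$
All contributions together are at most $10.5\,\theta\eta+2\gamma$. ∎

**Lemma 4.** Under (C1)–(C2), an $M$-bit learner that makes $N\le LRD/800$ queries solves the keyed search problem with probability at most $0.56$.

*Proof.* We compare the true and delayed processes as sequences consisting of the instance followed by the records, padded to a common length. The instance has the same law in both.

If the $k$-th window of phase $f$ occurs in the delayed process, it has the same number and starting memory as the $k$-th shadow window. Since $\Delta\ge0$, Lemma 3 bounds its expected contribution in Lemma 1. As $LW\theta\le L^2/100$, we may take
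$$
\alpha=LW(11\theta\eta+2\gamma)\le1.1\cdot10^{-4}+2m^{-997}.
$$
The two processes are thus within total variation distance $0.05$.

Consider the delayed process. By (4), each phase has fewer than $W$ windows with probability at most $Wm/(RD)\le1/100$. By Markov's inequality, with probability at least $0.98$, at least half of the $L-1$ phases have $W$ windows. The process then makes at least $(L-1)Wm/2\ge LRD/800\ge N$ queries, so the learner has finished.

The whole delayed run is independent of $t_L$, and the correct answer is an unbiased bit determined by $t_L$. The learner therefore finishes with a wrong answer with probability at least $0.49$. In the true process, this probability is at least $0.44$. ∎

### B. Bounds for sc-LTL Planning

We next verify the embedding and the two learners.

**Lemma 5.** Suppose that $j_1,\dots,j_L$ are distinct, $p\le1/(4D)$ and $\bar h<H$. Then the task of Sec. IV-C belongs to $\mathcal C(n,A,H,p)$. If the first bit of $w_{L+1}$ is 0, only the first action is safe at $(o,0)$. If it is 1, exactly the other actions are safe there.

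*Proof.* Only register states are marked. Hence at each age the bad states lie in a single layer, which advances along the cycle as the age decreases.

We show by induction that the register holds $(w_i,j_i)$ at age $\bar h-(i-1)d$. The case $i=1$ is the definition of the marked set. Suppose the claim holds for some $i\le L$. The only bad decoder roots are then $e_{w_i}$ and $g_{j_i}$. In the next layer, the key state $(y,b)$ is bad exactly when $b\ne K(w_i,y)$. The test state $(y,b)$ is bad exactly when, in addition, $y$ lies in block $j_i$.

The two rows of $t_i$ never lead to such a test state. Because the blocks are distinct, every other row has fair bits in block $j_i$ and leads to one with probability $1/(4D)$. So in each bank, the only data state that is not bad is the one that owns the row of $t_i$. The encoders write its label into the register, which completes the induction.

At age 1 the register holds $(w_{L+1},j_{L+1})$, which gives the claim about $o$. Every nonzero probability $T(B_h\mid s,a)$ equals $1/2$, $1/(2D)$ or $1/(4D)$, so the task has margin $p$. ∎

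**Lemma 6.** On $\mathcal C(n,A,H,p)$, the plug-in learner and Algorithm 1 each return a policy with $V^\pi=1$ with probability at least $2/3$. They use at most $n|A|N_1$ and $n|A|HN_1$ samples, respectively. Algorithm 1 uses at most $2n|A|H$ bits.

*Proof.* A set of probability at least $p$ is missed by $N_1$ samples with probability at most $1/(3n|A|H)$. For Algorithm 1, a union bound and backward induction show that, with probability at least $2/3$, exactly the unsafe pairs are flagged at every age. Its memory holds two sets of states, the flags and the policy.

For the plug-in learner, with probability at least $2/3$, every pair has a sample outside $\{o\}$ and a sample in each $B_h$ that it can enter. The empirical MDP then has the same bad sets and safe actions as the true one. In the empirical product, safe play never fails, and each of its attempts succeeds with positive probability. So $(o,0)$ and all states that are not bad have value 1, while bad states have smaller value. Every empirically optimal policy thus takes a safe action whenever one exists. ∎

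Combining these lemmas gives the main result.

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $|A|\ge2$, and suppose that
$$
\Lambda:=\min\Big\{H,\ (pn)^{1/4},\ \Big(\frac{n}{p\,(M+n|A|)}\Big)^{1/4}\Big\}\ \ge\ \log^3n .
$$
Then every $M$-bit learner that solves $\mathcal C(n,A,H,p)$ uses
$$
N\ \ge\ c\,\frac{n|A|\,\Lambda}{p\,\log^3n}
$$
samples. In particular, if
$$
2\log^3n\le H\le(pn)^{1/4}\qquad\text{and}\qquad 2n|A|H\le M\le \frac{n}{pH^4},
$$
then the optimal sample complexity with $M$ bits is $\widetilde\Theta(n|A|H/p)$, whereas the plug-in learner uses $\widetilde O(n|A|/p)$ samples.

*Proof.* Let $|Y|$ and $D$ be the largest powers of two not exceeding $n/(16\log n)$ and $1/(4p)$, respectively. Set
$$
\rho=|Y|/D,\qquad R=|Y||A|,\qquad L=\lfloor\Lambda/(8\log^2n)\rfloor .
$$
The hypothesis gives $2\Lambda^4\le1/p\le n$. For large $n$ we have $L\ge2$, $D\ge4$ and $d\le2\log n$, and the construction fits in $n$ states. Also,
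$$
\rho\ge\frac{\Lambda^4}{8\log n},\qquad |Y|D\ge\frac{\Lambda^4(M+n|A|)}{256\log n},\qquad \eta^{-2}=O\Big(\frac{\Lambda^4}{\log^8n}\Big).
$$
Since $m<n^2$, we have $\widehat M\le M+6R\log n\le M+n|A|$. Thus (C1) and (C2) hold for large $n$.

Take a learner that solves the class, and run it on the task built from a random search instance. Each simulator call can be answered with one search query and fresh coins, using no additional memory. The blocks $j_1,\dots,j_L$ are distinct except with probability at most $L^2/D\le0.01$. In that case Lemma 5 applies.

We have $\bar h=Ld+1\le H/(2\log n)$ and $1/p\le n$, so the right side of (1) is at most $2^{1-H/2}<1/2$. A policy with $V^\pi\ge1/2$ must therefore give the safe actions at $(o,0)$ probability greater than $1/2$. By Lemma 5, it reveals the first bit of $w_{L+1}$.

This solves the search problem with probability at least $0.99\cdot2/3>0.56$. By Lemma 4,
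$$
N>\frac{LRD}{800}\ge c\,\frac{n|A|\Lambda}{p\log^3n}.
$$
Under the additional hypotheses, $\Lambda\ge H/2$, and Lemma 6 supplies both upper bounds. ∎

**Remark 2.** The theorem has three limits.

- The margin bounds the probability of entering a bad set. Individual transitions in the hard tasks have probability at least $1/n$, which is smaller than $p$. We prove no separation under the stronger promise that every nonzero transition has probability at least $p$.
- Retry tasks take time exponential in $H$ to complete. The sc-LTL objective does not charge for this time, and there is no conflict with rates that depend on an effective horizon [12], [13].
- The dependence on $H$ is tight in the stated range, but we do not claim that the exponent $1/4$ defining that range is optimal.

## VI. Case Study

We illustrate Theorem 1 by evaluating its bounds at specific parameters. Take two actions, $H=\lfloor n^{1/10}\rfloor$ and $p=n^{-3/5}$. A Q-table on the product then has $O(n^{1.1})$ entries.

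| Learner | Memory (bits) | Samples |
|---|---|---|
| Plug-in | $\widetilde O(n^{1.6})$ | $\widetilde O(n^{1.6})$ |
| Algorithm 1 | $O(n^{1.1})$ | $\widetilde O(n^{1.7})$ |
| Any learner | at most $n^{1.2}$ | $\widetilde\Omega(n^{1.7})$ |

The last line leaves room for polynomially many Q-tables and for a replay buffer larger than a Q-table. It covers every choice of step sizes, discount schedules, clamp sets, variance reduction and counterfactual updates within that memory. None of these improves on Algorithm 1 by more than logarithmic factors, although Algorithm 1 never shares a sample between automaton states.

The gap persists when the memory is close to the size of the full transition matrix. Fix $\delta\in(0,4/5]$, and take $H=\lfloor n^{\delta/8}\rfloor$ and $p=n^{\delta/2-1}$. The plug-in learner uses $\widetilde O(n^{2-\delta/2})$ samples, while the optimal learner with $n^{2-\delta}$ bits uses $\widetilde\Theta(n^{2-3\delta/8})$.

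## VII. Conclusion

Exact sc-LTL planning is possible without a model, but not at the model-based sample cost. On retry tasks, a learner with small memory pays a factor nearly equal to the number of automaton states, even with adaptive simulator access, and backward induction matches this bound. It remains open to determine the exact tradeoff as the memory approaches the size of the stored sample, and to decide whether the factor persists when $p$ bounds every nonzero transition probability.
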